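# An $\tilde O(N^2)$ randomized hierarchical algorithm for truncated multi-variate normal integrals with low-rank off-diagonal blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability $\phi(\mathbf a,\mathbf b;A)$ that an $N$-dimensional normal vector with precision matrix $A$ falls in a box, when the off-diagonal blocks of $A$ on a binary tree have rank at most $r$. We give a randomized divide-and-conquer algorithm which, with probability at least $9/10$, computes $\phi$ to relative error $\varepsilon$ in $\tilde O(N^2r^3+N^2r^2\varepsilon^{-2})$ real arithmetic operations, all preprocessing included. The notation $\tilde O$ hides powers of $\log(N\kappa/\varepsilon)$, where $\kappa$ bounds the conditioning of $A$ and of the box. No other assumption is made on $A$, on the singular vectors of its blocks, or on the size of $\phi$. The first $\tilde O(N^2r^3)$ operations also produce a sampler, which returns independent points within total variation distance $\varepsilon$ of the truncated distribution at an expected cost of $\tilde O(Nr^2)$ each. The analysis rests on two facts. Truncation preserves hierarchical low rank up to a small spectral error, and each level of the tree can be merged with $\tilde O(r)$ annealing steps per node on average. We also treat volumes of structured sections of the cube and discuss the limitations of the method.

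## 1. Introduction

This paper is concerned with the integrals

$$\int_{\mathbf a}^{\mathbf b}H(x)f(x|A)\,dx=\phi(\mathbf a,\mathbf b;A)\,\mathbb E_\mu H,\qquad \phi(\mathbf a,\mathbf b;A)=\int_{\mathbf a}^{\mathbf b}f(x|A)\,dx. \tag{1.1}$$

Here $f(x|A)$ is the density of the $N$-dimensional normal distribution with zero mean and covariance $\Sigma=A^{-1}$. The measure $\mu$ is the truncated multi-variate normal (TMVN) distribution on the box $[\mathbf a,\mathbf b]$, whose limits may be infinite. Such integrals appear as likelihoods of censored, probit and skew-normal models. Since $\phi$ is usually exponentially small in $N$, the relevant measure of accuracy is the relative error.

Most existing schemes use Monte Carlo integration after a separation of variables [15], possibly with an exponential tilt [6]. Hierarchical, tile-low-rank and Vecchia approximations reduce the cost of one Monte Carlo sample, in the last case to $O(N)$ [14, 8, 9]. They do not bound the number of samples needed for a given relative error as $N$ grows. Algorithms for general log-concave functions do give such a guarantee. The one in [23] uses $\tilde O(N^{3.5}+N^3\varepsilon^{-2})$ evaluations of the integrand, each costing at least $N$ operations; see [18, 26] for more recent work on polytope sampling and rounding.

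Huang, Fang, Turkiyyah, Cao, Genton and Keyes [20] took a different route. They decouple the two children of each tree node by a few Fourier variables, and pass functions of these variables up the tree. For a fixed number of Fourier terms this takes $O(N)$ operations. They list several obstacles to wider use:

- The prefactor is exponential in the off-diagonal rank.
- The singular vectors must have an additional "low-dimensional" structure.
- The child matrices must remain positive definite and low-rank.
- The node functions must be represented very accurately.

They suggest combining their divide-and-conquer strategy with Monte Carlo methods.

The purpose of this paper is to carry out that suggestion with a proof of accuracy. The cost becomes polynomial in the rank and polylogarithmic in the conditioning, and no structure is required of the singular vectors. The price is a randomized algorithm with nearly quadratic cost in $N$. We are not aware of an earlier nearly quadratic bound with guaranteed relative error for arbitrarily ill-conditioned instances, even of rank one.

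A downward pass splits $A$ into positive semidefinite low-rank terms, one for each node. An upward pass then restores these terms level by level, using annealing. The difficulty is that two children sampled separately may lie very far from their joint distribution, so that many annealing steps are needed to merge them. We prevent this by giving each node a linear tilt which stands in for the terms not yet restored. A single convex function pays for both the changes of tilt and the annealing steps. As a result, a level with blocks of size $n$ needs only $\tilde O(rN/n)$ steps, each acting on one block. This count is small enough that we can estimate a new covariance matrix after every step and still remain within the quadratic budget.

Several ingredients come from earlier work.

- The sampler for one node combines exact Hamiltonian Monte Carlo [30], the proximal sampler [24, 10], and the lazy checking of constraints in [28]. Its analysis follows the method used for reflected dynamics in [13], see also [26], and uses Klartag's isoperimetric bound [22].
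- Adaptive annealing is from [31], and Monte Carlo merging on a tree appears in [25].
- Our lowest-level relaxation is of the maximum entropy type studied in [3]. The balancing procedure is similar in spirit to decomposable convex optimization [12].
- The matrix constructions are related to [21, 2, 33].

The main new steps are Theorem 3.1 and the tree algorithm of Sec. 5.

The paper is organized as follows. Sec. 2 states the main theorem and gives the downward pass. Sec. 3 shows that the covariance of a TMVN distribution is nearly hierarchical, and estimates it. Sec. 4 describes the sampler for one node, which is analysed in the Appendix. Sec. 5 gives the upward pass and proves the main theorem. Sec. 6 discusses generalizations and limitations, and Sec. 7 concludes.

## 2. Low-rank Structures and the Main Result

### 2.1. Hierarchical matrices

We assume $N=2^L\ge4$ and bisect $\{1,\dots,N\}$ recursively. A node $\tau$ of height $\ell$ is a set of $2^\ell$ consecutive indices. A symmetric matrix has **hierarchical rank $r$**, where $r\ge1$, if the block between any two sibling nodes has rank at most $r$. It is given by its diagonal and by factors of these blocks. Every block row $A_{\tau,\tau^c}$ then has rank at most $rL$.

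A **multilevel form of width $k$** is a sum $\sum_\sigma U_\sigma M_\sigma U_\sigma^T$ over the nodes, where $U_\sigma$ is supported on the rows $\sigma$ and has at most $k$ columns. Hierarchical rank $r$ gives width $2r$, and width $k$ gives hierarchical rank at most $kL$.

We count operations on real numbers. Elementary functions, the normal distribution function, their inverses, and the generation of a uniform random number have unit cost. A dense $k\times k$ eigenvalue problem costs $O(k^3)$.

**Theorem 2.1.** *Let $A$ be symmetric positive definite (SPD), and let $A$ or $\Sigma$ be given with hierarchical rank $r$. Let $\kappa\ge2$ be such that $\kappa^{-1}I\preceq A\preceq\kappa I$, all finite limits $a_i,b_i$ lie in $[-\kappa,\kappa]$, and $b_i-a_i\ge1/\kappa$. Let $0<\varepsilon<1/2$, and let $\tilde O$ hide powers of $\log(N\kappa/\varepsilon)$. There is a randomized algorithm for which, with probability at least $9/10$, both of the following hold.*

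*(a) It stops after $\tilde O(N^2r^3+N^2r^2\varepsilon^{-2})$ operations and returns $\hat\phi$ with $|\hat\phi/\phi-1|\le\varepsilon$.*

*(b) After its first $\tilde O(N^2r^3)$ operations it has built a sampler. Repeated calls to the sampler return independent points with a common law within total variation distance $\varepsilon$ of $\mu$. Each call has expected cost $\tilde O(Nr^2)$.*

**Remark.** No low-rank property of $H$ is needed in (1.1). Apply (b) with $\varepsilon^3$ times a small constant in place of $\varepsilon$. By Chebyshev's inequality, $O(\varepsilon^{-2})$ samples give $\mathbb E_\mu H$ to within $\varepsilon(\operatorname{Var}_\mu H)^{1/2}$ with probability at least $3/4$, for any $H\in L^2(\mu)$. The tridiagonal and exponential matrices of [20] both have $r=1$.

### 2.2. Tools and normalization

We use the following known results.

**(F1)** An $n\times n$ SPD matrix of hierarchical rank $k$ can be applied to a vector in $\tilde O(nk)$ operations. Its determinant, and its inverse in multilevel form of width $2k$, can be computed in $\tilde O(nk^2)$ operations by the Woodbury formula [1]. In particular we may assume that $A$, rather than $\Sigma$, is given.

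**(F2)** If $\pi$ is log-concave and $y$ is an affine map, then $(\mathbb E_\pi|y|^p)^{1/p}\le O(p)(\mathbb E_\pi|y|^2)^{1/2}$ for $p\ge2$ [5]. A log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$ [27].

**(F3)** If $\pi$ has density proportional to $\exp(\theta\cdot x-\frac12x^TGx)$ on a convex set, with $G\succ0$, then $\operatorname{Var}_\pi u\le\mathbb E_\pi\nabla u^TG^{-1}\nabla u$ [7]. In particular $\operatorname{Cov}\pi\preceq G^{-1}$.

**(F4)** Every log-concave $\pi$ on $\mathbb R^n$ with $n\le N$ satisfies $\operatorname{Var}_\pi u\le O(\log N)\|\operatorname{Cov}\pi\|\,\mathbb E_\pi|\nabla u|^2$ [22].

The box contains a cube of side $1/\kappa$ inside $[-2\kappa,2\kappa]^N$. Hence $\log(1/\phi)\le(N\kappa)^{O(1)}$. By the Gaussian tail bound, replacing infinite limits by $\pm(N\kappa/\varepsilon)^{O(1)}$ removes at most the fraction $\varepsilon/10$ of $\phi$. We then shift and rescale the coordinates, which does not change the ranks. It remains to compute

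$$Z=\int_{[0,1]^N}\exp\left(h\cdot x-\tfrac12x^TAx\right)dx,\qquad \|A\|,\ |h|\le P_0=(N\kappa/\varepsilon)^{O(1)}, \tag{2.1}$$

and to sample from the normalized integrand. We solve this problem for every $h$ and every SPD matrix $A$ of hierarchical rank $r$ satisfying these bounds.

A measure $\pi$ on $[0,1]^\tau$, with $n=|\tau|$, is **admissible** if its density is proportional to $\exp(\theta\cdot x-\frac12x^TGx)$, where $G$ is SPD of hierarchical rank $\tilde O(r)$ and $\|G\|,|\theta|\le P$. Here $P=(N\kappa/\varepsilon)^{O(1)}$ is a fixed bound, verified in Sec. 5.4.

The gradient of the log-density is then $P^{O(1)}$. So the conditional density of any one or two coordinates, given the others, is at most $P^{O(1)}$. Since $\operatorname{Var}(u\cdot x)\ge u_i^2\,\mathbb E\operatorname{Var}(x_i\,|\,x_j,j\ne i)$ for each $i$, it follows that

$$P^{-O(1)}I\preceq\operatorname{Cov}\pi\preceq nI. \tag{2.2}$$

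Throughout, $\delta=(N\kappa/\varepsilon)^{-c_1}$ with a large constant $c_1$, and $\rho=c_2/\log^2(1/\delta)$ with a small constant $c_2$.

**Lemma 2.2.** *There is a constant $c_0>0$ with the following property. Let $\pi$ be log-concave and let $u\le c_0$. Suppose that either $g$ is affine with $\mathbb E_\pi g^2\le u^2$, or $g=-|y|^2$ with $y$ affine and $\mathbb E_\pi|g|\le u$. Let $\pi'\propto e^g\pi$. Then:*

*(i) $\mathbb E_\pi g^2$ and $\mathbb E_\pi(e^g-1)^2$ are $O(u^2)$;*

*(ii) $\frac12\operatorname{Cov}\pi\preceq\operatorname{Cov}\pi'\preceq2\operatorname{Cov}\pi$;*

*(iii) if $u\le c_0/\log^2(1/\delta)$, then $\pi\le2\pi'$ outside a set of $\pi$-measure at most $\delta$.*

*Proof.* Part (i) follows from (F2), using $|e^g-1|\le|g|e^{|g|}$ in the first case and $|e^g-1|\le|g|$ in the second. Thus $d\pi'/d\pi$ is within $O(u)$ of $1$ in $L^2(\pi)$.

An affine function with mean zero and variance one under $\pi$ has bounded fourth moment, by (F2). By the Cauchy–Schwarz inequality its first two moments change by $O(u)$ under $\pi'$. This gives (ii).

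Under the condition in (iii), (F2) gives $\pi(|g|>1/4)\le\delta$. On the complement, $d\pi'/d\pi\ge e^{-1/4}/(1+O(u))\ge1/2$. ∎

**Lemma 2.3.** *If $y$ is a log-concave random vector in $\mathbb R^d$ with mean $t$, then*

$$-\log\mathbb E\,e^{-|y-t|^2/2}\le\tfrac d2+\tfrac12\log\det(I+\operatorname{Cov}y).$$

*Proof.* Let $p$ be the density of $y+\xi$, where $\xi$ is an independent standard normal vector. The expectation equals $(2\pi)^{d/2}p(t)$. Since $p$ is log-concave, Jensen's inequality gives $\log p(t)\ge\int p\log p$. The last integral is at least $-\frac12\log\det(2\pi e(I+\operatorname{Cov}y))$, because the normal law maximizes entropy for a given covariance. ∎

### 2.3. The downward pass

**Lemma 2.4.** *Let $G$ be an $n\times n$ SPD matrix of hierarchical rank $k$. In $\tilde O(nk^2)$ operations we can write*

$$G=\sum_\sigma W_\sigma W_\sigma^T,$$

*where $W_\sigma$ is supported on the rows $\sigma$ and has at most $\min(|\sigma|,kL)$ columns. For each node $\tau$, the matrix $G_\tau=\sum_{\sigma\subseteq\tau}W_\sigma W_\sigma^T$ is SPD on $\tau$ and has hierarchical rank at most $kL$.*

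*Proof.* Start with $G$ at the root. Suppose that the SPD matrix $G_\sigma$ has blocks $G_{11},G_{12},G_{22}$ with respect to the children of $\sigma$. Take the reduced singular value decomposition $G_{11}^{-1/2}G_{12}G_{22}^{-1/2}=U\Gamma V^T$. Positive definiteness gives $\Gamma\prec I$. Put

$$W_\sigma=\begin{bmatrix}G_{11}^{1/2}U\\ G_{22}^{1/2}V\end{bmatrix}\Gamma^{1/2}. \tag{2.3}$$

Then $G_\sigma-W_\sigma W_\sigma^T$ is block diagonal. Its blocks are $G_{11}^{1/2}(I-U\Gamma U^T)G_{11}^{1/2}$ and $G_{22}^{1/2}(I-V\Gamma V^T)G_{22}^{1/2}$. Both are SPD, and we pass them to the children. At a leaf, $W_\sigma$ is the square root of the remaining scalar.

Let $E_\alpha$ be the column space of the original block row $G_{\alpha,\alpha^c}$, so that $\dim E_\alpha\le kL$. We claim that for every strict descendant $\alpha$ of $\sigma$, the columns of $W_\sigma$ restricted to $\alpha$ lie in $E_\alpha$.

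Suppose this holds for the ancestors of $\sigma$, and let $\alpha,\beta$ be the children of $\sigma$. The block $(G_\sigma)_{\alpha\beta}$ is $G_{\alpha\beta}$ minus the contributions of the ancestors, so its columns lie in $E_\alpha$. The upper block of (2.3) has the same column space. The same argument applies to $\beta$. Restricting $E_\alpha$ to a descendant $\alpha'$ gives a subspace of $E_{\alpha'}$, and the claim follows. It implies both rank bounds.

No large square root is needed. Write $G_{12}=XY^T$ with factors of full column rank, and put $\tilde X=X(X^TG_{11}^{-1}X)^{-1/2}$ and $\tilde Y=Y(Y^TG_{22}^{-1}Y)^{-1/2}$. Then $G_{12}=\tilde XM\tilde Y^T$ with $M$ small, and the singular value decomposition of $M$ gives (2.3). By (F1) the cost at $\sigma$ is $\tilde O(|\sigma|k^2)$. ∎

**Remark.** Formula (2.3) is a canonical choice of the scaling matrix left open in [20, Sec. 5]. It also lets us sample $N(0,G)$ exactly in $\tilde O(nk)$ operations, as $\sum_\sigma W_\sigma\xi_\sigma$ with independent standard normal vectors $\xi_\sigma$.

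## 3. Low-rank Property of the Truncated Covariance

After truncation, the off-diagonal blocks of the covariance generally have full rank. We show that only $\tilde O(r)$ directions in each block matter.

For SPD matrices, write $X\approx_{\eta,k}Y$ if $e^{-\eta}u^TYu\le u^TXu\le e^\eta u^TYu$ for all $u$ in some subspace of codimension at most $k$. This relation passes to principal submatrices. Both parameters add under transitivity, and the codimensions add under direct sums.

**Theorem 3.1.** *Let $\pi$ be admissible on $\tau$, let $\alpha\subsetneq\tau$ be a node, and let $\eta>0$. Then $\operatorname{Cov}\pi\approx_{\eta,k}D$, where $k=\tilde O(r/\eta^2)$ and $D$ is block diagonal with respect to $\alpha$ and $\tau\setminus\alpha$.*

*Proof.* Apply (2.3) to the partition $(\alpha,\tau\setminus\alpha)$. This gives $G=G_0+WW^T$, where $G_0$ is SPD and block diagonal, $W$ has $d=\tilde O(r)$ columns, and $\|W\|^2\le P$. Let $t$ minimize the strongly convex function

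$$\tfrac12|t|^2+\log\int_{[0,1]^\tau}\exp\left((\theta-Wt)\cdot x-\tfrac12x^TG_0x\right)dx,$$

and let $\pi_0$ be the normalized integrand. It is a product of two measures, and the first-order condition is $\mathbb E_{\pi_0}W^Tx=t$.

Put $q=\frac12|W^Tx-t|^2$ and $\pi_\lambda\propto e^{-\lambda q}\pi_0$. Then $\pi_1=\pi$, and Lemma 2.3 gives

$$\int_0^1\mathbb E_\lambda q\,d\lambda=-\log\mathbb E_0e^{-q}=\tilde O(r). \tag{3.1}$$

Since $W^T(G_0+\lambda WW^T)^{-1}W\preceq I/\lambda$, (F3) gives $\operatorname{Var}_\lambda q\le2\mathbb E_\lambda q/\lambda$. Also $0\le q\le R$ on the cube, where $R=NP$. Split the following integral at $1/R$, and apply the Cauchy–Schwarz inequality and (3.1):

$$\int_0^1(\operatorname{Var}_\lambda q)^{1/2}d\lambda\le1+\Big(2\log R\int_0^1\mathbb E_\lambda q\,d\lambda\Big)^{1/2}=\tilde O(\sqrt r). \tag{3.2}$$

Let $m_\lambda$ and $\Sigma_\lambda$ be the mean and covariance of $\pi_\lambda$, and put $y=\Sigma_\lambda^{-1/2}(x-m_\lambda)$. For a symmetric matrix $M$,

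$$\operatorname{tr}\left(M\Sigma_\lambda^{-1/2}\Sigma_\lambda'\Sigma_\lambda^{-1/2}\right)=-\operatorname{Cov}_\lambda(y^TMy,\,q).$$

By (F4), $\operatorname{Var}_\lambda(y^TMy)\le O(\log N)\|M\|_F^2$. Therefore

$$\|\Sigma_\lambda^{-1/2}\Sigma_\lambda'\Sigma_\lambda^{-1/2}\|_F\le O(\sqrt{\log N})\,(\operatorname{Var}_\lambda q)^{1/2}.$$

The integral of the left side is the length of the path $\Sigma_\lambda$ in the affine-invariant metric. This length is at least $(\sum_j\log^2\nu_j)^{1/2}$, where $\nu_j$ are the eigenvalues of $\Sigma_0^{-1}\Sigma_1$ [4, Ch. 6]. By (3.2), at most $\tilde O(r/\eta^2)$ of these eigenvalues satisfy $|\log\nu_j|>\eta$. Take $D=\Sigma_0$. ∎

We write $\|u\|_X^2=u^TXu$.

**Proposition 3.2.** *Let $\pi$ be admissible on $n$ coordinates, with mean $m$. From $\tilde O(n)$ independent samples of $\pi$, and with $\tilde O(n^2r+nr^2)$ further operations, we can compute a vector $\hat m$ and a matrix $\hat C$ in multilevel form of width $\tilde O(r)$ such that, with probability at least $1-\delta$,*

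$$\tfrac12\operatorname{Cov}\pi\preceq\hat C\preceq2\operatorname{Cov}\pi,\qquad \|\hat m-m\|_{\hat C^{-1}}\le\rho. \tag{3.3}$$

*Proof.* Put $\eta=1/(20L)$. Let $\hat m$ and $S$ be the sample mean and sample covariance. By (F2), all the samples have norm $\tilde O(\sqrt n)$ in isotropic coordinates, except with probability $\delta/4$. After truncation at this radius, the matrix Bernstein inequality [32] shows that $\tilde O(n)$ samples give

$$S\approx_{\eta,0}\operatorname{Cov}\pi,\qquad \|\hat m-m\|_{(\operatorname{Cov}\pi)^{-1}}\le\rho/2,$$

except with total probability $\delta/2$. We never form $S$. Its principal submatrix $S_\sigma$ is applied to a vector from the samples, in $\tilde O(n|\sigma|)$ operations.

Let $\sigma$ have children $\alpha,\beta$, and apply Theorem 3.1 to $\alpha$. Restricting the relation $S\approx_{2\eta,k}D$ to $\sigma$, $\alpha$ and $\beta$ gives

$$S_\sigma\approx_{4\eta,3k}S_\alpha\oplus S_\beta,\qquad k=\tilde O(r). \tag{3.4}$$

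We construct $C_\sigma=F_\sigma F_\sigma^T$ from the leaves upward, with $C_\sigma\approx_{7\eta\ell,0}S_\sigma$ at height $\ell$. At the leaves take $C_\sigma=S_\sigma$. At height $\ell\ge1$ put

$$F=F_\alpha\oplus F_\beta,\qquad X=F^{-1}S_\sigma F^{-T},\qquad s=7\eta(\ell-1).$$

The spectrum of $X$ lies in $[P^{-O(1)},4]$, by (2.2) and the inequality $S_\sigma\preceq2(S_\alpha\oplus S_\beta)$. By (3.4), all but $6k$ eigenvalues lie in $I_1=[e^{-s-4\eta},e^{s+4\eta}]$. Let $I_2=[e^{-s-5\eta},e^{s+5\eta}]$, and let $\zeta$ be a sufficiently large negative power of $NP$.

There is a polynomial $\chi$ of degree $O(\eta^{-1}\log(1/\zeta))$ which takes values in $[0,1]$ on $[0,4]$, is at most $\zeta$ on $I_1$, and is at least $1-\zeta$ on $[0,4]\setminus I_2$. It is obtained from the standard approximation of a rectangle function [16]. Put $Y=(X-I)\chi(X)$.

For an eigenvalue $\lambda\in I_2$ of $X$, the corresponding eigenvalue of $I+Y$ lies between $1$ and $\lambda$. For $\lambda\notin I_2$ it equals $\lambda(1\pm\zeta P^{O(1)})$. Hence $I+Y\approx_{s+6\eta,0}X$.

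Moreover, all but $6k$ eigenvalues of $Y$ are at most $\zeta$ in modulus. Apply the randomized range finder [19, Cor. 10.9] with $6k+O(\log(n/\delta))$ test vectors, and project $Y$ on both sides. Except with probability $\delta/(2n)$, this gives a symmetric matrix $Y'$ of rank $\tilde O(r)$ with $\|Y-Y'\|\le N^{O(1)}\zeta$. Thus $I+Y'\approx_{s+7\eta,0}X$. Set

$$F_\sigma=F(I+Y')^{1/2},\qquad C_\sigma=(C_\alpha\oplus C_\beta)+FY'F^T.$$

The matrices $F_\sigma^{\pm1}$ are products of at most $L+1$ layers, each block diagonal with blocks equal to a scalar or to the identity plus a matrix of rank $\tilde O(r)$. They can therefore be applied in $\tilde O(|\sigma|r)$ operations. Each node needs $\tilde O(r)$ products with $X$, which gives the stated cost. Let $\hat C$ be the matrix at the root. Since $7\eta L+\eta<\log2$, (3.3) follows. ∎

## 4. Sampling a Tree Node

Let $\pi$ be admissible with parameters $\theta$ and $G$. Suppose that $\hat C$ has multilevel width $\tilde O(r)$ and that $\frac14\operatorname{Cov}\pi\preceq\hat C\preceq4\operatorname{Cov}\pi$. Put $C=\hat C/8$ and $Q=C^{-1}-G$. By (F3),

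$$\tfrac1{32}\operatorname{Cov}\pi\preceq C\preceq\tfrac12\operatorname{Cov}\pi,\qquad \tfrac12C^{-1}\preceq Q\preceq C^{-1}. \tag{4.1}$$

One **move** from a point $x$ consists of the following operations.

1. Draw $y\sim N(Qx,Q)$ and put $\bar x=C(\theta+y)$. If $x\sim\pi$, the conditional law of $x$ given $y$ is $N(\bar x,C)$ restricted to the cube.
2. Draw a velocity $v\sim N(0,C)$ and a time $T$ uniform in $[0,2]$.
3. Follow $\ddot x=\bar x-x$, with initial velocity $v$, for time $T$. Whenever $x_i$ reaches $0$ or $1$, replace $v$ by $v-2v_iCe_i/C_{ii}$.

A lazy move does nothing with probability $1/2$ and otherwise performs a move. Let $\mathcal K$ consist of $O(\log N\log(1/\delta))$ lazy moves.

**Proposition 4.1.** *The kernel $\mathcal K$ preserves $\pi$, and its norm on the mean-zero functions in $L^2(\pi)$ is at most $\delta$. After $\tilde O(nr^2)$ operations of preparation, $\mathcal K$ has an implementation with the following property. If the input has law $\pi$, there is an event of probability at least $1-\delta$ on which the implementation is exact, and the expected cost incurred on this event is $\tilde O(nr)$.*

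The proof is given in the Appendix.

## 5. Divide and Conquer on the Hierarchical Tree

### 5.1. The relaxation at one level

Apply Lemma 2.4 to $A$, and define the node functions

$$\Lambda_\tau(\theta)=\log\int_{[0,1]^\tau}\exp\left(\theta\cdot x-\tfrac12x^TA_\tau x\right)dx .$$

Up to normalization, $e^{\Lambda_\tau}$ is the $h$-function of [20] evaluated at imaginary arguments. We never construct a global approximation of it.

Fix a height $\ell$, and call its $B_\ell=N/2^\ell$ nodes **blocks**. Let $W$ collect the columns of all $W_\sigma$ of height greater than $\ell$. By Lemma 2.4 their number is

$$d_\ell=\tilde O(\min(N,rB_\ell)).$$

Introduce one real $t$-variable for each column. Put $\theta(t)=h-Wt$ and

$$\Phi_\ell(t)=\tfrac12|t|^2+\sum_\tau\Lambda_\tau(\theta_\tau(t)),$$

where the sum is over the blocks. At the root, $\Phi_L=\log Z$. We call $\Phi_\ell(t)-\log Z$ the **gap**.

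**Lemma 5.1.** *The gap is nonnegative, and its minimum over $t$ is $O(d_\ell\log(NP_0))$.*

*Proof.* Let $\nu_t$ be the product of the block measures with tilts $\theta_\tau(t)$. Completing the square gives

$$Z=e^{\Phi_\ell(t)}\,\mathbb E_{\nu_t}e^{-|W^Tx-t|^2/2}.$$

So the gap is nonnegative. At the minimizer of $\Phi_\ell$ we have $t=\mathbb E_{\nu_t}W^Tx$. Lemma 2.3 then applies, with $\operatorname{Cov}(W^Tx)\preceq NP_0I$. ∎

**Lemma 5.2.** *At height $0$, a vector $t$ with gap $\tilde O(N)$ can be found in $\tilde O(N^{3/2}r^2)$ operations.*

*Proof.* Let $x^*$ maximize $F(x)=h\cdot x-\frac12x^TAx$ on the cube, and put $t^*=W^Tx^*$. The optimality conditions show that $x_i^*$ maximizes the integrand of the $i$th leaf for the tilt $\theta(t^*)$. Bounding each leaf integral by its maximum gives $\Phi_0(t^*)\le F(x^*)$. Integrating over a small cube at $x^*$ gives $\log Z\ge F(x^*)-O(N\log(NP_0))$.

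It remains to approximate $t^*$. For $x$ in the cube, $\frac12|W^T(x-x^*)|^2\le F(x^*)-F(x)$. Also $|\nabla\Phi_0|\le(NP_0)^{O(1)}$ near $t^*$. So it suffices to maximize $F$ to inverse polynomial accuracy. The short-step interior point method does this in $\tilde O(\sqrt N)$ iterations [29]. Each iteration solves a system whose matrix is $A$ plus a positive diagonal, and (F1) applies. ∎

### 5.2. Steps and replays

During the upward pass each current node carries an admissible measure $\pi$, together with statistics $\hat m,\hat C$ satisfying (3.3). A **step** replaces $\pi$ by $\pi'\propto e^g\pi$, where $g$ satisfies the hypothesis of Lemma 2.2 with $u=2\rho$. We record $g$ and the kernel $\mathcal K$ for $\pi'$ built from the *old* matrix $\hat C$. By Lemma 2.2(ii), this matrix meets the requirement of Sec. 4.

A **replay** generates a sample of the current measure of a node from this record. It draws the leaves of the subtree exactly from their initial one-dimensional measures. It applies the recorded kernels in order, and concatenates the samples of two children at the point where they were merged. Each replay uses fresh random numbers. Hence, given the record, different replays are independent.

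After each step, and after each concatenation, we compute new statistics from $\tilde O(n)$ replays by Proposition 3.2. Here $n$ is the size of the node. In the next subsection we assume that all statistics are accurate. The probability of this event is estimated in Sec. 5.4.

### 5.3. Balancing and merging

The first task at height $\ell$ is to make the gap small. Let $z_\tau$ be the tilt of the current measure of block $\tau$. Initially $z_\tau=\theta_\tau(t)$. Put $\Delta_\tau=\theta_\tau(t)-z_\tau$, write $\|\Delta_\tau\|$ for the norm given by $\hat C_\tau$, and define

$$\Psi(t)=\tfrac12|t|^2+\sum_\tau\left[\Lambda_\tau(z_\tau)+\hat m_\tau\cdot\Delta_\tau+4\|\Delta_\tau\|^2\right].$$

The numbers $\Lambda_\tau(z_\tau)$ are unknown, but they do not affect the minimizer of this convex quadratic function.

To **refresh** a block with $\|\Delta_\tau\|\le\rho$, we take the step $g=\Delta_\tau\cdot(x-\hat m_\tau)$ and set $z_\tau=\theta_\tau(t)$. This is a valid step, since $\mathbb Eg^2\le2\rho^2+\rho^4\le4\rho^2$.

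> **Algorithm 1: balancing one level.**
>
> 1. Compute the minimizer of $\Psi$.
> 2. Move $t$ along the segment toward it. Stop on arrival, or as soon as some block has $\|\Delta_\tau\|=\rho$.
> 3. If some block has $\|\Delta_\tau\|=\rho$, refresh it and return to line 1.
> 4. Otherwise refresh every block and stop.

**Lemma 5.3.** *If the initial gap is $\gamma$, Algorithm 1 takes $O((\gamma+B_\ell)/\rho^2)$ steps, and the gap never exceeds $\gamma+B_\ell$. At the end, $\Phi_\ell(t)\le\min\Phi_\ell+B_\ell$.*

*Proof.* Fix a block, drop the index $\tau$, and let $m=\nabla\Lambda(z)$. The Hessian of $\Lambda$ is the covariance of the tilted measure. By Lemma 2.2(ii) and (3.3), it lies between $\hat C/4$ and $4\hat C$ at every point $z+\Delta$ with $\|\Delta\|\le c_0/2$. On this ball,

$$\tfrac18\|\Delta\|^2\le\Lambda(z+\Delta)-\Lambda(z)-m\cdot\Delta\le2\|\Delta\|^2. \tag{5.1}$$

Also $|(\hat m-m)\cdot\Delta|\le\rho\|\Delta\|$. So the term of this block in $\Psi$ exceeds $\Lambda(z+\Delta)$ by at least $2\|\Delta\|^2-\rho\|\Delta\|$. This quantity is always at least $-\rho^2/8$, and it equals $\rho^2$ when $\|\Delta\|=\rho$.

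It follows that $\Psi(t)\ge\Phi_\ell(t)-B_\ell$ throughout. A refresh makes the term of the block exact, so each refresh in line 3 lowers $\Psi$ by at least $\rho^2$. Line 2 does not increase $\Psi$, by convexity. Initially $\Psi(t)=\Phi_\ell(t)$, and always $\Phi_\ell\ge\log Z$. This proves the first two claims.

On entering line 4, $t$ minimizes $\Psi$. Thus $t=W^T\xi$, where $\xi_\tau=\hat m_\tau+8\hat C_\tau\Delta_\tau$. For each block, $\|\xi-m\|_{\hat C^{-1}}\le9\rho$. Consider the convex function

$$\omega(\Delta)=\Lambda(z+\Delta)-\Lambda(z)-\xi\cdot\Delta.$$

By (5.1), $\omega(\Delta)\ge\frac18\|\Delta\|^2-9\rho\|\Delta\|$ on the ball of radius $c_0/2$. Since $\rho$ is small, $\omega$ is positive on the boundary of the ball, while $\omega(0)=0$. So its global minimum lies inside the ball and is at least $-162\rho^2$. At the current point, (5.1) gives $\omega\le11\rho^2$. Hence for all $\theta'$,

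$$\Lambda_\tau(\theta')\ge\Lambda_\tau(\theta_\tau(t))+\xi_\tau\cdot(\theta'-\theta_\tau(t))-1.$$

Take $\theta'=\theta_\tau(t')$, sum over the blocks, and use $t=W^T\xi$. The result is

$$\Phi_\ell(t')\ge\Phi_\ell(t)+\tfrac12|t'-t|^2-B_\ell\qquad\text{for all }t'.$$

This proves the last claim. ∎

The second task is to merge siblings. Let $\sigma$ have height $\ell+1$, let $t_\sigma$ be the part of $t$ belonging to $W_\sigma$, and put

$$q_\sigma=\tfrac12|W_\sigma^Tx-t_\sigma|^2 .$$

Let $\pi_0$ be the product of the measures of the two children, and let $\pi_\lambda\propto e^{-\lambda q_\sigma}\pi_0$. We raise $\lambda$ from $0$ to $1$ as follows.

At the current $\lambda$, the replays also give an estimate $\hat q$ of $\mathbb E_\lambda q_\sigma$. By (F2) and Bernstein's inequality after truncation, it is correct within a factor of two except with probability $\delta$. We take the step $g=-sq_\sigma$ with $s=\min(\rho/\hat q,1-\lambda)$, and add $s$ to $\lambda$. This step is valid, since $\mathbb E_\lambda|g|\le2\rho$. If $W_\sigma$ has no columns, no step is needed.

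**Lemma 5.4.** *Let the gap before merging be $\gamma$. All merges at this level together take at most $4\gamma/\rho+B_\ell$ steps. Let $t'$ be $t$ with the parts $t_\sigma$ of height $\ell+1$ deleted. The resulting measures are the block measures of height $\ell+1$ for $t'$, and the new gap is at most $\gamma$.*

*Proof.* Expanding $q_\sigma$ adds $W_\sigma W_\sigma^T$ to the precision matrix and removes $-W_\sigma t_\sigma$ from the tilt. It also contributes the constant factor $e^{-|t_\sigma|^2/2}$. This identifies the new measures and shows that

$$\Phi_{\ell+1}(t')=\Phi_\ell(t)-\sum_\sigma D_\sigma,\qquad D_\sigma=-\log\mathbb E_{\pi_0}e^{-q_\sigma}\ge0 .$$

The new gap is therefore at most $\gamma$. It is also nonnegative, so $\sum_\sigma D_\sigma\le\gamma$.

The number $D_\sigma$ is the sum of $-\log\mathbb E_\lambda e^g$ over the steps at $\sigma$, and all these terms are nonnegative. Every step except the last has $\mathbb E_\lambda|g|\ge\rho/2$. For such a step, Lemma 2.2(i) gives

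$$\mathbb E_\lambda e^g\le1-\rho/2+O(\rho^2)\le e^{-\rho/4}.$$

So node $\sigma$ takes at most $1+4D_\sigma/\rho$ steps. ∎

### 5.4. Pseudo-algorithm and proof of Theorem 2.1

> **Algorithm 2: the complete algorithm.**
>
> 1. *Downward pass.* Split $A$ by Lemma 2.4, and initialize $t$ by Lemma 5.2.
> 2. *Upward pass.* For $\ell=0,\dots,L-1$, run Algorithm 1 and then merge all siblings.
> 3. *Sampling.* To obtain a sample, replay the record of the root.
> 4. *Integration.* Estimate $\mathbb E_{\pi_j}e^{g_j}$ for every recorded step $j$, where $\pi_j$ is the measure before the step. Multiply the estimates.

**Number of steps.** By Lemmas 5.1 and 5.3, the gap after balancing height $\ell$ is $\tilde O(\min(N,rB_\ell))$. By Lemma 5.4 the next height starts with no larger gap. Height $0$ starts with gap $\tilde O(N)$. Therefore height $\ell$ takes $\tilde O(\min(N,rB_\ell))$ steps, on nodes of size at most $2^{\ell+1}$.

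Let $J$ be the total number of steps, and let $n_j$ be the size of the node in step $j$. Then

$$J=\tilde O(N),\qquad \sum_{j=1}^Jn_j=\tilde O(rN). \tag{5.2}$$

The concatenations satisfy the same bounds.

**Admissibility.** The gap is always $\tilde O(N)$, with a bound that does not depend on $\delta$. The function $\Phi_\ell$ is $1$-strongly convex, and its minimizer has norm at most $\|W\|\sqrt N\le\sqrt{NP_0}$. So $|t|\le(NP_0)^{O(1)}$ throughout, and all tilts obey a bound of the same form. Every precision matrix used is SPD of hierarchical rank $\tilde O(r)$, and is dominated by a principal submatrix of $A$. This fixes $P$ and shows that all the measures are admissible.

**Accuracy and cost of a replay.** Condition on a record whose statistics are accurate, and first let the kernels be applied exactly. Consider a step from $\pi$ to $\pi'$. By Lemma 2.2(iii), $\pi$ is the sum of a measure bounded by $2\pi'$ and a measure of mass at most $\delta$. Proposition 4.1 then gives

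$$\|\pi\mathcal K-\pi'\|_{TV}\le3\delta.$$

Kernels do not increase total variation distance, and errors add under concatenation. Hence at every point of a replay the law is within $3J\delta$ of the intended measure.

The law $\nu$ of the input to $\mathcal K$ is thus at most $2\pi'$ plus a measure of mass $(3J+1)\delta$. It follows that the set where $d\nu/d\pi'>3$ has $\nu$-measure $O(J\delta)$. Outside this set, the failure probability and the expected cost in Proposition 4.1 increase by a factor of at most three.

So a replay is implemented exactly outside an event of probability $O(J^2\delta)$. By (5.2), the expected cost incurred outside this event is

$$\sum_j\tilde O(n_jr)=\tilde O(Nr^2). \tag{5.3}$$

This bounds the cost of a replay for every node.

**The upward pass.** The samples for each set of statistics are drawn after the relevant record has been fixed. They can therefore be coupled with exact independent samples, with failure probability $O(J^2\delta)$ per sample. The total number of samples is $\tilde O(rN)$. When $c_1$ is large, a union bound over the steps shows that, except with probability $1/100$, all statistics are accurate and all replays are exact. The costs are as follows.

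- The $\tilde O(rN)$ replays cost $\tilde O(N^2r^3)$ in expectation, by (5.3).
- Proposition 3.2 and the preparation of the kernels cost $\sum_j\tilde O(n_j^2r+n_jr^2)=\tilde O(N^2r^3)$.
- Line 1 of Algorithm 1 solves a system with matrix $I+8W^T\hat CW$, where $\hat C=\bigoplus_\tau\hat C_\tau$. The Woodbury formula reduces this to a system with the SPD matrix $(8\hat C)^{-1}+WW^T$, which has hierarchical rank $\tilde O(r)$. One round of Algorithm 1 thus needs $\tilde O(Nr^2)$ operations of linear algebra, and there are $\tilde O(N)$ rounds in all.

We stop the computation if it exceeds $100$ times the resulting bound $\tilde O(N^2r^3)$. By Markov's inequality this adds at most $1/100$ to the failure probability.

The final measure at the root is the normalized integrand of (2.1). In line 3 of Algorithm 2, we abort a replay and return a fixed point of the box if its cost exceeds $10/\varepsilon$ times the bound (5.3). The total variation error, including the initial truncation of the box, is at most $\varepsilon/5+O(J^2\delta)\le\varepsilon$. The exceptional event contributes at most $O(J^2\delta)$ times the cap to the expected cost, which is negligible. This proves (b).

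**The integral.** Each step multiplies an unnormalized density by $e^{g_j}$. At the root, the product of all these factors and the initial leaf densities is the integrand of (2.1) times a known constant. Hence

$$Z=(\text{known constant})\cdot\prod_{i=1}^N(\text{initial leaf integral})_i\cdot\prod_{j=1}^J\mathbb E_{\pi_j}e^{g_j}.$$

The leaf integrals are one-dimensional normal integrals. By Lemma 2.2(i), each $e^{g_j}$ has mean at least $1/2$ and variance at most $1$.

For each $j$ independently, we obtain one sample of $\pi_j$ by a replay. We then apply the kernel of Proposition 4.1 for $\pi_j$ a total of $M$ times, and average $e^{g_j}$ along this chain. With an exact stationary start the average is unbiased. Its variance is at most $3/M$, since the kernel has norm at most $1/2$ on mean-zero functions.

The product of the $J$ averages therefore has relative variance at most $(1+12/M)^J-1$. Take $M$ to be a large constant times $J/\varepsilon^2$. By Chebyshev's inequality the relative error is at most $\varepsilon/2$, except with probability $1/100$.

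Inexact starts and implementation failures add $O(J^3\delta+JM\delta)\le1/100$ to the failure probability. The expected cost outside these events is

$$J\cdot\tilde O(Nr^2)+M\sum_j\tilde O(n_jr)+\sum_j\tilde O(n_jr^2)=\tilde O(Nr^3+N^2r^2\varepsilon^{-2}).$$

We cap the cost at $100$ times this bound, as before. Finally, $\phi$ is recovered from $Z$ using the change of variables and $\det A$, which is given by (F1). The total failure probability is below $1/10$. This proves (a). ∎

## 6. Generalizations and Limitations

The conditioning enters only through its logarithm, so the precision matrix can be used to impose linear constraints.

**Corollary 6.1.** *Let $K=\{x\in[0,1]^N:Ex=e\}$, where $E$ is a sparse $m\times N$ matrix with $m<N$ and singular values in $[1/\kappa,\kappa]$. Suppose that $K$ contains a point with all coordinates in $[1/\kappa,1-1/\kappa]$. Suppose also that, for every $i$, at most $r$ rows of $E$ have nonzero entries both in columns $\le i$ and in columns $>i$. Then the $(N-m)$-dimensional volume of $K$ can be computed to relative error $\varepsilon$, with probability at least $9/10$, in $\tilde O(N^2r^3+N^2r^2\varepsilon^{-2})$ operations.*

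*Proof.* The matrix $E^TE$ has hierarchical rank at most $r$. Let $p$ be the density of $Ex$ for $x$ uniform in the cube, so that $\operatorname{vol}K=p(e)\det(EE^T)^{1/2}$.

By the Brunn–Minkowski inequality, $p^{1/(N-m)}$ is concave on its support. The support contains the ball of radius $\kappa^{-2}$ about $e$. Hence

$$(1-\kappa^2|y|)_+^N\le p(e+y)/p(e)\le(1+\kappa^2|y|)^N .$$

For a sufficiently large $\beta=(N\kappa/\varepsilon)^{O(1)}$, average these bounds over $y\sim N(0,I/\beta)$. This shows that

$$(\beta/2\pi)^{m/2}\int_{[0,1]^N}\exp\left(-\tfrac\beta2|Ex-e|^2-\tfrac{\varepsilon}{10N}|x|^2\right)dx$$

is within a factor $1\pm\varepsilon/4$ of $p(e)$. Up to a known constant, this is an integral of the form (2.1). Finally, $\beta^{-m}\det(I+\beta E^TE)$ equals $\det(EE^T)(1+O(N\kappa^2/\beta))$, and it is computed by (F1). ∎

The algorithm has several limitations.

First, its cost is nearly quadratic rather than linear in $N$. For the integral, a smaller exponent would have a strong consequence. Suppose that $\phi$ could be found within a factor of two in $\tilde O(N^{2-c}r^{O(1)})$ operations, for some $c>0$. Take any $n$-dimensional problem with a dense matrix, and form the direct sum of about $1/\varepsilon$ copies. The sum has hierarchical rank at most $n$, and its probability is the corresponding power of $\phi$. Taking a root would give relative error $O(\varepsilon)$ in $\tilde O(n^{O(1)}\varepsilon^{-(2-c)})$ operations. This would beat the Monte Carlo rate for all TMVN probabilities at a cost polynomial in the dimension. The argument is a reduction and not an unconditional lower bound. It also does not apply to sampling, and we do not know whether the sampler can be built in nearly linear time.

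Second, the bounds are most useful when $r$ is small compared with $N$. For points in two or three space dimensions, the rank between neighbouring clusters typically grows as a power of $N$.

Third, the analysis is in exact real arithmetic, and the hidden powers of the logarithm are large. We have not analysed rounding errors or implemented the method.

## 7. Conclusions

The main result of this paper is a randomized algorithm for TMVN probabilities whose precision or covariance matrix has hierarchical rank $r$. It attains relative error $\varepsilon$ in $\tilde O(N^2r^3+N^2r^2\varepsilon^{-2})$ real arithmetic operations, with polylogarithmic dependence on the conditioning. A downward pass splits the matrix into positive semidefinite low-rank terms. An upward pass restores them by annealing, with tilts chosen so that each node needs only $\tilde O(r)$ steps on average. The record of these steps yields both the integral and independent approximate samples, the latter at an expected cost of $\tilde O(Nr^2)$ each.

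## Appendix: Proof of Proposition 4.1

Given $y$, let $\pi_y$ be the law $N(\bar x,C)$ restricted to the cube. In coordinates where $C=I$, the motion in Sec. 4 is a billiard in a parallelepiped with potential $V=\frac12|x-\bar x|^2$.

We use the standard properties of such flows; see [11, Ch. 6]. For almost every initial state the flow is defined for all times, and has finitely many collisions in bounded time intervals. It preserves $\pi_y\otimes N(0,C)$. In the stationary flow, the intensity of collisions with a face is the flux through that face, that is, the density multiplied by the normal speed. Accumulation of collisions is excluded by Poincaré recurrence, since the flux measure is finite and is preserved by the collision map. It follows that a move preserves $\pi$.

**Contraction for fixed $y$.** Work in coordinates where $C=I$. Let $f\in L^2(\pi_y)$ have mean zero, and let $u$ solve the Neumann problem

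$$-\Delta u+\nabla V\cdot\nabla u=f.$$

The domain is convex and bounded, so $u\in H^2$ [17, Thm. 3.2.1.3]. Thus $z=\nabla u$ is an $H^1$ vector field tangent to the boundary.

In the original coordinates, tangency says that the $i$th component vanishes on the two faces $x_i\in\{0,1\}$. So $z$ is an $H^1$ limit of smooth fields whose $i$th component vanishes near those faces. For such a field, two integrations by parts produce no boundary terms and give

$$\mathbb E(\operatorname{div}z-\nabla V\cdot z)^2=\mathbb E\operatorname{tr}\left((\nabla z)^2\right)+\mathbb E|z|^2 .$$

Passing to the limit, and using the symmetry of $\nabla^2u$, we obtain

$$\mathbb E\|\nabla z\|_F^2+\mathbb E|z|^2=\|f\|^2. \tag{A.1}$$

Put $g(x,v)=v\cdot z(x)$ and $w(x,v)=v^T(\nabla z)v-\nabla V\cdot z$. For a smooth tangent field, $g$ is continuous through reflections, and its derivative along the flow is $w$. By approximation in $H^1$ and stationarity, our field also satisfies

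$$g(x_2,v_2)-g(x_0,v_0)=\int_0^2w(x_s,v_s)\,ds\quad\text{in }L^2, \tag{A.2}$$

where subscripts denote time. We have $\mathbb E[g|x]=0$ and $\mathbb E[w|x]=-f$. By (A.1), $\|g\|\le\|f\|$ and

$$\|w\|^2=\|f\|^2+2\,\mathbb E\|\nabla z\|_F^2\le3\|f\|^2.$$

Multiply (A.2) by $f(x_0)$ and take expectations. The left side is at most $\|f\|^2$ in modulus. On the right, write $f(x_0)=f(x_s)+(f(x_0)-f(x_s))$. The result is

$$2\|f\|^2\le\|f\|^2+\sqrt3\,\|f\|\int_0^2\|f(x_s)-f(x_0)\|\,ds .$$

For $T$ uniform in $[0,2]$, the Cauchy–Schwarz inequality now gives

$$\mathbb E\left[(f(x_T)-f(x_0))^2\,\big|\,y\right]\ge\tfrac1{12}\operatorname{Var}(f|y). \tag{A.3}$$

This holds for every $f\in L^2(\pi_y)$, since both sides are unchanged by adding a constant.

**Averaging over $y$.** In the same coordinates, (4.1) and (F4) show that $\pi$ has Poincaré constant $C_P=O(\log N)$. The vector $Q^{-1}y$ equals $x$ plus independent normal noise with covariance $Q^{-1}\succeq I$.

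Let $\psi(y)$ have variance one, and put $\bar\psi(x)=\mathbb E[\psi|x]$. Differentiating the normal density and applying Bessel's inequality gives $|\nabla\bar\psi|^2\le\operatorname{Var}(\psi|x)$. Hence $\operatorname{Var}\bar\psi\le C_P(1-\operatorname{Var}\bar\psi)$.

Conditional expectation given $x$ therefore has squared norm at most $C_P/(1+C_P)$ on mean-zero functions of $y$. The same bound holds for its adjoint, so

$$\mathbb E\operatorname{Var}(f|y)\ge\operatorname{Var}_\pi f/(1+C_P).$$

Let $\mathcal M$ be the kernel of one move, and let $f\in L^2(\pi)$ have mean zero. By (A.3),

$$\left\|\tfrac12(f+\mathcal Mf)\right\|^2\le\|f\|^2-\tfrac14\mathbb E(f(x_T)-f(x_0))^2\le\Big(1-\frac1{48(1+C_P)}\Big)\|f\|^2 .$$

This proves the norm bound for $\mathcal K$.

**Representation of the trajectory.** We return to the original coordinates. By (F1) and Lemma 2.4, after $\tilde O(nr^2)$ preparation we can draw $y$ and $v$ in $\tilde O(nr)$ operations.

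Between collisions the trajectory is $\bar x+p\cos s+p'\sin s$. A collision with a face of coordinate $i$ adds multiples of $Ce_i$ to $p$ and $p'$. Write $C=\sum_\sigma U_\sigma M_\sigma U_\sigma^T$, and store the accumulated changes of $p$ and $p'$ as coefficient vectors of $U_\sigma$ at each node.

A collision alters these vectors only at the leaf $i$ and its ancestors. Evaluating one coordinate of the trajectory also reads only one path of the tree. Each of these operations costs $\tilde O(r)$.

**Collisions and speeds.** Start from $\pi$ and average over $y$. At each time $s\in[0,2]$ the state then has law $\pi\otimes N(0,C)$. Measure distances and speeds in coordinate $i$ in units of $\sqrt{C_{ii}}$. In these units each velocity component is standard normal. By (F2) and (4.1), each coordinate has density at most $1$. The flux formula shows that each face is hit at most once in expectation.

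Let $\delta'$ be $\delta$ divided by four times the number of moves in $\mathcal K$. We claim that, except with probability $2\delta'$, all coordinate speeds on $[0,2]$ are at most some $V_0=\tilde O(1)$.

By (2.2) and (4.1), the acceleration between collisions is at most a polynomial in $P/\delta'$, except with probability $\delta'$. So it suffices to bound the speeds by $V_0/2$ on a time grid of inverse polynomial spacing, and immediately after each collision. For the grid we use the normal tail bound and a union bound. By the flux formula, the expected number of collisions after which some speed exceeds $V_0/2$ is $O(n^2e^{-V_0^2/16})$. This proves the claim.

Next, suppose that two faces are both within distance $2s_0$ of the trajectory at some time. By the speed bound, both are within $3s_0$ at a point of a time grid of spacing $s_0/V_0$. Any two coordinates have joint density $P^{O(1)}$, and for small $s_0$ the two faces cannot be opposite. So this event has probability at most $n^2V_0P^{O(1)}s_0$. We choose $s_0=(P/\delta')^{-O(1)}$ so that this is at most $\delta'$.

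**Finding the collisions.** Keep the faces in a priority queue of inspection times, and inspect all of them at time zero. A face found at distance $d$ is inspected again after time $\max(d,s_0)/(2V_0)$.

If $d>s_0$, the face cannot be reached before its next inspection. If $d\le s_0$, the face is *watched* until then, and stays within distance $2s_0$. Outside the exceptional events above, at most one face is watched at any time. Its hitting times are found exactly from the sinusoidal formula for its coordinate. The implementation is therefore exact.

Let $d(s)$ be the distance to a given face at time $s$. Between consecutive inspections, $\max(d(s),s_0)$ is at most $3/2$ times its initial value. So the number of inspections of this face is at most

$$1+3V_0\int_0^2\frac{ds}{\max(d(s),s_0)} .$$

Since $d(s)$ has density at most $1$, the expectation of this bound is at most $1+6V_0(2+\log(1/s_0))=\tilde O(1)$.

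A move thus needs $\tilde O(n)$ collisions and inspections in expectation, each costing $\tilde O(r)$. Reading off the final point costs $\tilde O(nr)$. Summing the costs and the exceptional probabilities over the moves of $\mathcal K$ completes the proof. ∎
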